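# Steady-State Performance and Suboptimality of Probabilistic Data Association in Large CDMA Systems with Gaussian Spreading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the probabilistic data association (PDA) multiuser detector and its simplified, soft-cancellation form are analyzed in the large system limit, for binary data and Gaussian random spreading. A solution of the detector equations is called stable if it is well conditioned and depends in a Lipschitz manner on the signatures and the noise. At any load and noise level, every limit of a stable solution is shown to obey three scalar equations, which give the bit error rate. When Tanaka's equation has a unique solution, as it does at every signal-to-noise ratio (SNR) for loads up to $4/3$, this error rate is strictly above the optimum. Under the same condition, no solution at all, stable or not, approaches the nonlinear MMSE estimate. Stability and convergence of the parallel iteration are proved at light load, and at high SNR for loads up to one with a linear MMSE start. In these two regimes the excess error rate is found exactly to leading order. It is proportional to the load for the PDA and to the cube of the load for the simplified PDA, and at high SNR the simplified PDA has twice the exponent. In both regimes the cheaper detector is therefore the better one.

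## 1 Introduction

Individually optimal detection in code-division multiple-access (CDMA) requires posterior marginals whose direct computation is exponential in the number of users $K$ [2]. The PDA detector [3] replaces the interference by a multivariate Gaussian vector, whose mean and covariance are computed from the current symbol probabilities. It has cubic complexity, performs very well in simulations, and has been adapted to many multiple-antenna and coded systems [4].

Tan and Rasmussen [1] interpreted the PDA as an approximation to the nonlinear minimum mean squared error (NMMSE) estimate. They also replaced its covariance by a multiple of the identity. This gives a simplified PDA of quadratic complexity, close to the soft canceller of [5]. From a Gaussian hypothesis on the decision statistics, they predicted that the simplified PDA has the large system performance of the optimal detector, at least at sufficiently high SNR. The full PDA was not analyzed.

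The benchmark for such a prediction is now rigorous. Tanaka's replica formula [6] was proved in [7], [8], and belief propagation [9] is described by state evolution [10], [11]. Less is known for the two detectors above. The reaction of a unit on itself through the other units was studied heuristically for neural networks in [12] and for parallel cancellation in [13]. Qiu [14] proved, under a convexity assumption, that the naive mean-field approximation is inconsistent in linear regression. A fixed number of iterations is analyzed in [15] for methods that solve convex subproblems, and in [16] for diagonal expectation propagation. These results do not give the steady state of the PDA. Its equations can have many solutions, and they contain the inverse of a matrix that depends on the solution.

In this paper, the steady state of both detectors is determined for Gaussian spreading and uniform priors.

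- At any load and noise level, a stable solution decouples into a scalar Gaussian channel followed by a self-interference loop (Theorem 1). If Tanaka's equation has a unique solution, the resulting bit error rate (BER) is strictly suboptimal.
- If Tanaka's equation has a unique solution, every solution of the detector equations is a fixed distance from the NMMSE estimate (Theorem 2). No schedule, damping factor or starting point can remove this gap.
- The parallel iteration converges to a stable solution at light load, and from a linear MMSE start at high SNR for loads up to one (Theorem 3).
- In these two regimes the loss is evaluated exactly to leading order, and the simplified PDA is better than the PDA (Theorem 4).

The use of the second-order Stein formula in Theorem 1 is due to Bellec and Zhang [17], [18], who applied it to convex estimators. Here stability takes the place of convexity, and Gaussian isoperimetry shows that the scalar loop is invertible.

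The paper is organized as follows. Sections 2 and 3 give the model and the optimal benchmark, and Section 4 defines the detectors. Theorems 1–4 are proved in Sections 5–8, and Section 9 concludes.

## 2 System Model

The received vector of a synchronous system with processing gain $N$ is

$$r=Sd+n .$$

The data $d$ are uniform on $\{\pm1\}^K$, and $n\sim\mathcal N(0,\sigma^2I)$. The entries of $S=[s_1,\dots,s_K]$ are independent $\mathcal N(0,1/N)$ variables, whereas [1] uses binary chips. The large system limit is $K,N\to\infty$ with $K/N\to\alpha\in(0,\infty)$. Put

$$\nu=1/\sigma^2,\qquad R=S^TS,\qquad G=\nu R,\qquad \|x\|_K=\|x\|/\sqrt K .$$

Scalar functions act entrywise on vectors. The variable $Z$ is standard Gaussian, with tail function $\mathsf Q$. Constants independent of $K$ are written $c$, and w.h.p. means with probability tending to one. We always work on the event, which holds w.h.p., that

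$$\|S\|\le2+\sqrt\alpha,\quad \|n\|\le2\sigma\sqrt N,\quad \|S^Tn\|\le2\sigma\sqrt K,\quad \max_k|R_{kk}-1|\le K^{-1/4}.$$

Let $\xi=(\sqrt N S,\,n/\sigma)$, a standard Gaussian vector. A random vector is *Lipschitz* if, for fixed $d$, it is a Lipschitz function of $\xi$ in the Euclidean norms, with a constant independent of $K$. A vector that is Lipschitz on an event is extended to all $\xi$ by Kirszbraun's theorem. The extension is then projected onto a ball or cube to preserve its bounds.

Outside Sections 3 and 6, the data are fixed. Replacing $s_k$ by $d_ks_k$ preserves the law of $S$ and multiplies the $k$th decision statistic by $d_k$. We therefore take $d=\mathbf 1$ in those proofs.

## 3 Nonlinear MMSE Estimation

The NMMSE estimate is $m^{\rm opt}=\mathsf E[d\mid r,S]$, and its signs are the individually optimal decisions. Let $H_\gamma=\gamma+\sqrt\gamma Z$. For even $\phi$,

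$$\mathsf E\,\phi(H_\gamma)=e^{-\gamma/2}\,\mathsf E\big[\phi(\sqrt\gamma Z)\cosh(\sqrt\gamma Z)\big]. \tag{1}$$

The MMSE of a binary symbol at SNR $\gamma$ is $\operatorname{mmse}(\gamma)=\mathsf E\operatorname{sech}^2H_\gamma=\mathsf E(1-\tanh H_\gamma)$. Its derivative is $-\mathsf E\operatorname{sech}^4H_\gamma$ [19]. Tanaka's equation is

$$\tau^2=\sigma^2+\alpha\operatorname{mmse}(1/\tau^2). \tag{2}$$

By (1), the slope of the right side in $\tau^2$, at $\gamma=1/\tau^2$, is

$$\alpha\gamma^2\,\mathsf E\operatorname{sech}^4H_\gamma\le\alpha\sqrt{\pi/8}\,\gamma^{3/2}e^{-\gamma/2}<0.73\,\alpha. \tag{3}$$

Hence (2) has a unique solution for every $\sigma$ when $\alpha\le4/3$. Whenever the solution is unique it is denoted by $\tau_*^2=1/\gamma_*$, and $P_*=\mathsf Q(1/\tau_*)$.

Two known results are used. The first is state evolution [10], [11]. For Lipschitz functions $\psi_t$, start from $\hat x^0=0$ and $\hat r^0=r$, and iterate

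$$y^t=\hat x^t+S^T\hat r^t,\quad \hat x^{t+1}=\psi_t(y^t),\quad \hat r^{t+1}=r-S\hat x^{t+1}+\alpha\,\mathsf E[\psi_t'(Y^t)]\,\hat r^t. \tag{4}$$

The empirical law of $(d,y^0,\dots,y^t)$ converges in probability, with second moments, to the law of $(D,Y^0,\dots,Y^t)$. The noises $Y^s-D$ are centered, jointly Gaussian and independent of $D$. With $X^0=0$ and $X^{s+1}=\psi_s(Y^s)$, their covariances are

$$\sigma^2+\alpha\,\mathsf E[(D-X^s)(D-X^t)]. \tag{5}$$

The second result is that $\mathsf E\|m^{\rm opt}-d\|_K^2\to\operatorname{mmse}(\gamma_*)$ when (2) has a unique solution [7], [8].

Belief propagation takes $\psi_t(Y^t)=\mathsf E[D\mid Y^t]$, and its noise variance decreases to $\tau_*^2$. The orthogonality principle then gives

$$\lim_{t\to\infty}\limsup_{K\to\infty}\mathsf E\|\hat x^t-m^{\rm opt}\|_K^2=0. \tag{6}$$

In particular, the optimal BER converges to $P_*$.

## 4 Multivariate Gaussian Approximation

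Given soft decisions $m\in[-1,1]^K$, put $v_k=1-m_k^2$, $V=\operatorname{diag}(v)$ and

$$C=\sigma^2I+SVS^T,\qquad C_k=C-v_ks_ks_k^T,\qquad T=\sigma^2+\frac1N\sum_kv_k .$$

The decision statistics of the two detectors are [1], [3]

$$\mathcal F_k(m)=\begin{cases}s_k^TC_k^{-1}\big(r-\sum_{l\ne k}s_lm_l\big)&\text{(PDA)},\\[2pt] s_k^T\big(r-\sum_{l\ne k}s_lm_l\big)/T&\text{(simplified PDA)}.\end{cases}$$

A *solution* is a vector $h$ with $h=\mathcal F(\tanh h)$, and the decisions are its signs. All serial, parallel and damped schedules have these same fixed points. The parallel iteration with damping $0\le\omega<1$ is

$$h^t=\mathcal F(m^t),\qquad m^{t+1}=\omega m^t+(1-\omega)\tanh h^t. \tag{7}$$

Both detectors can be written as cancellers. For the PDA, let $u=C^{-1}(r-Sm)$, $f=S^Tu$, $x=m+Vf$ and $\gamma_k=s_k^TC_k^{-1}s_k$. Then $C_ku=r-\sum_{l\neq k}s_lm_l-s_kx_k$. For the simplified PDA, let $x=m$, $u=\nu(r-Sm)$ and $f=S^Tu$. In both cases $\sigma^2u=r-Sx$, and

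$$\mathcal F_k=f_k+\gamma_kx_k\quad\text{(PDA)},\qquad T\mathcal F_k=\sigma^2f_k+R_{kk}x_k\quad\text{(simplified PDA)}. \tag{8}$$

At a solution of the PDA, therefore,

$$x_k=\eta_{\gamma_k}(h_k),\qquad \eta_g(h)=\frac{\tanh h+h\operatorname{sech}^2h}{1+g\operatorname{sech}^2h}. \tag{9}$$

Thus the symbol that the PDA effectively cancels is not its own soft decision. Note that $|\eta_g|\le2$, and that $\eta_g(h)>1$ for $h>g+1$.

Put $M=S^TC^{-1}S=G(I+VG)^{-1}$ and $a_k=1+v_k\gamma_k$. The Sherman–Morrison formula gives $s_k^TC_k^{-1}=a_ks_k^TC^{-1}$, so $\gamma_k=M_{kk}/(1-v_kM_{kk})$. The resolvent identity now shows that the vector $(\gamma_k)$ changes in norm by at most $c(\|v-v'\|+\|S-S'\|_F)$ when $(v,S)$ is replaced by $(v',S')$. For either detector it follows that

$$\|\mathcal F(m)\|\le c\sqrt K,\qquad \mathcal F(m)\text{ is Lipschitz for fixed }m,\text{ uniformly in }m. \tag{10}$$

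Next compare two PDA inputs $m$ and $m^\circ$, marking all quantities of the second by $\circ$. Let $w=m-m^\circ+(V-V^\circ)f^\circ$. Since $f-f^\circ=-G(x-x^\circ)$,

$$x-x^\circ=(I+VG)^{-1}w,\qquad f-f^\circ=-Mw. \tag{11}$$

Insert this in (8), use $a_kM_{kk}=\gamma_k$, and apply the resolvent identity to $\gamma_k-\gamma_k^\circ$. The result is

$$\mathcal F_k-\mathcal F_k^\circ=-a_k\sum_{l\ne k}M_{kl}w_l-a_ka_k^\circ x_k^\circ\sum_{l\ne k}M_{kl}M^\circ_{kl}(v_l-v_l^\circ). \tag{12}$$

The following lemma allows the variances to depend on the signatures.

**Lemma 1.** *Let $v\in[0,1]^K$ be Lipschitz, with empirical law converging in probability to that of a variable $\mathsf v$. Then $K^{-1}\sum_k(\gamma_k-g)^2\to0$ in probability, where $g$ is the unique positive root of*

$$1/g=\sigma^2+\alpha\,\mathsf E\big[\mathsf v/(1+g\mathsf v)\big]. \tag{13}$$

*Proof.* Let $v^{(k)}$ be $v$ averaged over $s_k$, and let $\bar C_k$ be $C_k$ formed with $v^{(k)}$. The Jacobian of $v$ has rank at most $K$, so the Poincaré inequality gives $\sum_k\mathsf E\|v-v^{(k)}\|^2\le cK$. Moreover,

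$$\gamma_k-s_k^T\bar C_k^{-1}s_k=-\sum_{l\ne k}(v_l-v_l^{(k)})\,(s_k^TC_k^{-1}s_l)\,(s_l^T\bar C_k^{-1}s_k).$$

The middle factors form a vector of bounded norm. Since $\bar C_k$ is independent of $s_k$, the last factors are w.h.p. all at most $c\sqrt{\log K/K}$. For the same reason, $s_k^T\bar C_k^{-1}s_k-N^{-1}\operatorname{tr}\bar C_k^{-1}\to0$ uniformly in $k$. Also,

$$|\operatorname{tr}\bar C_k^{-1}-\operatorname{tr}C^{-1}|\le c\big(1+\sqrt K\|v-v^{(k)}\|\big).$$

Hence $K^{-1}\sum_k(\gamma_k-\hat g)^2\to0$, where $\hat g=N^{-1}\operatorname{tr}C^{-1}$. The trace of $C^{-1}C=I$ gives

$$1=\sigma^2\hat g+\frac1N\sum_k\frac{v_k\gamma_k}{1+v_k\gamma_k}.$$

The function $g\mapsto\sigma^2g+\alpha\mathsf E[g\mathsf v/(1+g\mathsf v)]$ is strictly increasing, so $\hat g\to g$. ∎

## 5 Large System Performance Analysis

Let $J$ be the Jacobian of $h\mapsto\mathcal F(\tanh h)$.

**Definition.** A choice of solution $h$ for each system size is *stable* if, for every fixed sequence of data vectors, there are events of probability tending to one on which $\|(I-J)^{-1}\|\le c$ at $h$ and on which $h$ is Lipschitz.

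No schedule is specified in this definition. For the parallel schedule it is satisfied whenever the iteration enters a well-conditioned neighborhood of a solution.

**Proposition 1.** *Run (7) from $m^0=0$. Suppose there are $t,\delta,L$, independent of $K$, such that w.h.p. some solution $h^\circ$ satisfies $\|h^t-h^\circ\|_K\le\delta$ and*

$$\|h-h^\circ\|\le L\,\|h-\mathcal F(\tanh h)\| \tag{14}$$

*for all $h$ with $\|h-h^\circ\|_K\le3\delta$. Then $h^\circ$ is stable.*

*Proof.* Letting $h\to h^\circ$ in (14) gives $\|(I-J)^{-1}\|\le L$.

Call a vector *tame* if, for every $\epsilon>0$, it is w.h.p. within $\epsilon$ in $\|\cdot\|_K$ of a Lipschitz vector that has bounded entries and is equivariant under permutations of the users. An equivariant Lipschitz vector of norm at most $c\sqrt K$ is tame. Indeed, average its extension over permutations. Its entries are then identically distributed and uniformly sub-Gaussian, so they can be clipped with small loss, and the norm of the loss concentrates.

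It follows that $S^Tn$ is tame. Tameness is preserved by sums, by Lipschitz scalar functions, by multiplication by $R$, and by entrywise multiplication by a bounded tame vector. If $v$ is tame, so is $(\gamma_k)$. For the PDA,

$$f=\big[I-GV^{1/2}(I+V^{1/2}GV^{1/2})^{-1}V^{1/2}\big]\,\nu S^T(r-Sm),$$

and the bracket is uniformly approximable by polynomials in $G$ and $V$. By (8) and induction, $h^t$ is tame for both detectors.

There are therefore $\delta'>0$ and events of probability tending to one on which $\|\xi-\xi'\|\le\delta'\sqrt K$ implies that the two stage-$t$ outputs are within $\delta$ in $\|\cdot\|_K$. The two solutions are then within $3\delta$. By (14) and (10), their Euclidean distance is at most $c\|\xi-\xi'\|$. For more distant $\xi,\xi'$, this bound follows from $\|h^\circ\|\le c\sqrt K$. ∎

To state the main result for both detectors at once, define:

| | $\eta$ | $p$ | $q$ | equation for $g$ or $T$ |
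|---|---|---|---|---|
| PDA | $\eta_g$ | $1$ | $g$ | (13) with $\mathsf v=\operatorname{sech}^2H$ |
| simplified PDA | $\tanh$ | $\nu T$ | $\nu$ | $T=\sigma^2+\alpha\,\mathsf E\operatorname{sech}^2H$ |

**Theorem 1.** *Fix any $\alpha,\sigma>0$ and a stable solution of either detector. Every subsequence of system sizes has a further subsequence along which the empirical law of $d_kh_k$ converges in probability to the law of a variable $H$, described as follows.*

*There are $b,\tau>0$ such that $\Phi(h)=ph-(q-b)\eta(h)$ has a strictly positive derivative and*

$$\Phi(H)=bY,\qquad Y=1+\tau Z. \tag{15}$$

*With $X=\eta(H)$, the parameters satisfy the equation in the table and*

$$\tau^2=\sigma^2+\alpha\,\mathsf E(1-X)^2,\qquad \sigma^2b=1-\frac\alpha\tau\,\mathsf E[ZX]. \tag{16}$$

*The BER converges along this subsequence to $\mathsf Q(1/\tau)$, and*

$$\tau^2=\sigma^2+\alpha\operatorname{mmse}(1/\tau^2)+\alpha\Lambda,\qquad \Lambda=\mathsf E\big(X-\tanh(Y/\tau^2)\big)^2>0. \tag{17}$$

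*In particular, $\tau$ never solves (2). If (2) has a unique solution, the lower limit of the BER is strictly larger than $P_*$.*

For the simplified PDA, (15) reads $H=aY+\kappa\tanh H$ with $\kappa=1/T-a$. The equilibrium equations of [1] are obtained by dropping the feedback term $\kappa\tanh H$.

The proof uses the second-order Stein formula [17]. For a standard Gaussian vector $z$ and a Lipschitz vector field $\varphi$,

$$\mathsf E(z^T\varphi-\operatorname{div}\varphi)^2\le\mathsf E\|\varphi\|^2+\mathsf E\|\nabla\varphi\|_F^2. \tag{18}$$

**Lemma 2.** *Let $z_1,\dots,z_j$ be disjoint blocks of coordinates of $\xi$, each of length $j'$, where $j,j'\asymp K$. Let $\varphi(\xi)\in\mathbb R^{j'}$ have norm at most $c$ and Lipschitz constant at most $c/\sqrt K$, and suppose $\|\varphi\|\to\beta$ in probability. Write $\mathsf E_i$ for averaging over $z_i$, and put $\zeta_i=z_i^T\mathsf E_i\varphi$. Then*

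$$\sum_i\mathsf E\big(z_i^T\varphi-\operatorname{div}_{z_i}\varphi-\zeta_i\big)^2\le c .$$

*The empirical law of the $\zeta_i$ converges in probability, with its second moment, to $\mathcal N(0,\beta^2)$. The individual laws converge to the same limit, uniformly outside a set of $o(K)$ indices.*

*Proof.* The Jacobian of $\varphi$ has rank at most $j'$, so $\sum_i\mathsf E\|\nabla_{z_i}\varphi\|_F^2\le c$. The Poincaré inequality gives $\sum_i\mathsf E\|\varphi-\mathsf E_i\varphi\|^2\le c$. Applying (18) to $\varphi-\mathsf E_i\varphi$ proves the first claim.

Given the other coordinates, $\zeta_i$ is centered Gaussian with variance $\|\mathsf E_i\varphi\|^2$, which is close to $\beta^2$ for most $i$. For $i\ne l$, replacing $\zeta_i$ by $z_i^T\mathsf E_i\mathsf E_l\varphi$ causes a mean squared error of at most $\mathsf E\|\varphi-\mathsf E_l\varphi\|^2$. After this replacement for both $i$ and $l$, the two variables are conditionally independent Gaussians with variance close to $\beta^2$. Most pairs are thus asymptotically independent. Fourth moments are bounded, so Chebyshev's inequality completes the proof. ∎

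*Proof of Theorem 1.*

*Step 1: limits.* On the events of the definition, $h$ is Lipschitz. So are $x$, by (9), and $u$. Extend them so that $|x_k|\le2$ and $\|h\|,\|u\|\le c\sqrt K$, and put $e=\mathbf 1-x$.

By the Poincaré inequality, empirical averages of bounded Lipschitz functions of $h_k$ concentrate, as do the three quantities below. Pass to a subsequence along which the empirical law of $h$ converges to that of some $H$, and

$$\frac{\|u\|^2}N\to\beta^2,\qquad \frac{n^Tu}N\to\sigma^2b,\qquad \sigma^2+\frac{\|e\|^2}N\to\tau^2 .$$

Lemma 1, (8) and (9) give the equation in the table, together with

$$\|x-\eta(h)\|_K\to0,\qquad \|f-ph+q\eta(h)\|_K\to0. \tag{19}$$

The first equation of (16) follows.

*Step 2: derivatives.* Near each point of the event, the implicit function theorem gives a smooth branch of solutions. By continuity, $h$ agrees with this branch at nearby points of the event. Almost everywhere on the event, the derivatives of the extensions are therefore those of the branch.

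Perturb $(S,n)$ in the direction $(\Delta,-\Delta e)$, first keeping $m$ fixed. For the PDA, differentiating $Cu=n+S(\mathbf 1-m)$ gives $C\dot u=-SV\Delta^Tu$. For the simplified PDA, $\dot u=0$. By (8), the variations $\dot u,\dot x,\dot{\mathcal F}$ are bounded linear functions of two vectors. One is $\Delta^Tu$. The other is the variation of $(\gamma_k)$ or $(R_{kk})$, which has norm at most $c\|\Delta\|_F$.

The induced variation of $h$ is $(I-J)^{-1}\dot{\mathcal F}$. It acts boundedly on $x$ and $u$. For the PDA this follows from (11), because $v_kf_k$ is bounded at a solution. Adding the direction $(0,\Delta e)$ shows that the total derivatives in the direction $(\Delta,0)$ are

$$\partial_\Delta u=U_0\Delta e+U_1\Delta^Tu+U_2(\Delta),\qquad \partial_\Delta x=W_0\Delta e+W_1\Delta^Tu+W_2(\Delta).$$

Here $U_0=\partial u/\partial n$, the four matrices have bounded norm, and the linear maps $U_2,W_2$ are bounded with respect to $\|\Delta\|_F$. These two maps have rank $O(K)$, so their squared Hilbert–Schmidt norms are $O(K)$.

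Put $\hat b=\operatorname{tr}U_0/N$ and $\hat\chi=\operatorname{tr}W_1/N$. Taking $\Delta$ to be a matrix unit and using the Cauchy–Schwarz inequality gives

$$\sum_k\Big(\frac1N\sum_\mu\frac{\partial u_\mu}{\partial S_{\mu k}}-\hat b\,e_k\Big)^2+\sum_\mu\Big(\frac1N\sum_k\frac{\partial x_k}{\partial S_{\mu k}}-\hat\chi\,u_\mu\Big)^2\le c. \tag{20}$$

Formula (18), with $z=n/\sigma$ and $\varphi=u$, shows that $\hat b\to b$.

*Step 3: users.* Apply Lemma 2 with $z_k=\sqrt Ns_k$ and $\varphi=u/\sqrt N$. By (20), $\|f-be-\zeta\|_K\to0$. Together with (19), this gives

$$\|\Phi(h)-b\mathbf 1-\zeta\|_K\to0,\qquad \Phi(H)\sim\mathcal N(b,\beta^2). \tag{21}$$

*Step 4: chips.* Apply Lemma 2 with $z_\mu=(\sqrt NS_{\mu1},\dots,\sqrt NS_{\mu K},n_\mu/\sigma)$ and $\varphi=(e/\sqrt N,\sigma)$. Then $z_\mu^T\varphi=\sigma^2u_\mu$, and (20) gives

$$\|(\sigma^2+\hat\chi)u-\zeta'\|^2=o(N),\qquad \|\zeta'\|^2/N\to\tau^2 .$$

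The choice $\varphi=(e/\sqrt N,0)$ gives $\|\zeta'-n\|^2/N\to\tau^2-\sigma^2$, and hence $n^T\zeta'/N\to\sigma^2$. Consequently $(\sigma^2+\hat\chi)b\to1$ and $(\sigma^2+\hat\chi)^2\beta^2\to\tau^2$. Thus $b\neq0$ and $\beta=|b|\tau$, so (21) has the form (15).

Now take the limit in $\sigma^2\|u\|^2=n^Tu+f^Te$:

$$\sigma^2b^2\tau^2=\sigma^2b+\alpha b\,\mathsf E[(Y-X)(1-X)]=b\tau^2-\alpha b\tau\,\mathsf E[ZX].$$

This is the second equation of (16).

*Step 5: invertibility.* Suppose $\Phi'(h_0)=0$. The function $\Phi(h)-ph$ is bounded, and $p,\beta>0$. By (21) and the last claim of Lemma 2, for most $k$ both $\Pr(h_k>h_0+1)$ and $\Pr(h_k<h_0-1)$ exceed a fixed positive constant.

Each $h_k$ is a $c$-Lipschitz function of $\xi$. By the Gaussian isoperimetric inequality, $s\mapsto\mathsf Q^{-1}(\Pr(h_k>s))$ increases at rate at least $1/c$. For most $k$ we thus have $\Pr(|h_k-h_0|\le\epsilon)\ge c_0\epsilon$ for all $0<\epsilon<1$, with $c_0>0$ fixed. The same lower bound passes to $H$.

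Hence $\Phi(H)$ lies in an interval of length $O(\epsilon^2)$ with probability at least $c_0\epsilon$. This contradicts its bounded Gaussian density. Therefore $\Phi'$ has no zero, and since $\Phi(h)\to\pm\infty$ as $h\to\pm\infty$, it is positive.

*Step 6: sign and strictness.* Both $\Phi$ and $\eta$ are odd and have the sign of their argument. If $b<0$, then $XY\le0$. But (16) would give $\tau\mathsf E[ZX]>\tau^2/\alpha>\mathsf E(1-X)^2$, so that

$$\mathsf E[XY]>\mathsf E[1-X+X^2]>0 .$$

Thus $b>0$, the variables $H$ and $Y$ have the same sign, and the BER tends to $\mathsf Q(1/\tau)$.

Since $X$ is an odd function of $Y$, the identity in (17) is the orthogonality principle for the binary Gaussian channel. For the PDA, $\Lambda>0$ because $X>1$ with positive probability. For the simplified PDA, $\Lambda=0$ would force $H=Y/\tau^2$, hence $\Phi$ linear and $b=\nu$. Then (16) would give $\mathsf E[ZX]=0$, although $X$ is strictly increasing in $Z$.

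If (2) has a unique solution, its right side exceeds its left side for $\tau<\tau_*$. Hence (17) implies $\tau>\tau_*$. Applying this to a subsequence that attains the lower limit of the BER proves the last claim. ∎

## 6 Comparison with the Nonlinear MMSE Estimate

For soft outputs, the stability assumption can be removed.

**Theorem 2.** *Suppose (2) has a unique solution. For either detector there is $\delta>0$ such that, w.h.p., every solution $h$ satisfies*

$$\|\tanh h-m^{\rm opt}\|_K\ge\delta .$$

*Any receiver that outputs $\tanh h$ for a solution $h$ therefore has mean squared error at least $\operatorname{mmse}(\gamma_*)+\delta^2-o(1)$.*

*Proof.* Run belief propagation up to $y^t$, and put $\hat m=\tanh(\gamma_*y^t)$. Write $\approx$ for a difference whose $\|\cdot\|_K$-norm becomes arbitrarily small in probability as $K\to\infty$, then $t\to\infty$, then $\delta\to0$.

By (6), $\hat x^t\approx\hat m\approx m^{\rm opt}$. For any bounded Lipschitz choice $\psi$ of the next function $\psi_t$, (4) gives

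$$S^T\big(r-S\psi(y^t)\big)\approx y^{t+1}-\psi(y^t)-\alpha\,\mathsf E[\psi'(Y^t)]\,(y^t-\hat m). \tag{22}$$

Let $Y=D+\tau_*Z$. By (5) and the orthogonality principle, $(Y^t,Y^{t+1})$ converges in law as $t\to\infty$ to $(Y,Y+Z')$. Here $Z'$ is an independent centered Gaussian variable with variance

$$\alpha\,\mathsf E\big(\psi(Y)-\tanh(\gamma_*Y)\big)^2. \tag{23}$$

Suppose that a solution has $\|m-m^{\rm opt}\|_K<\delta$, where $m=\tanh h$. Then $m\approx\hat m$.

For the simplified PDA, take $\psi(y)=\tanh(\gamma_*y)$. Then (23) vanishes, $T$ tends to $1/\gamma_*$, and $\alpha\mathsf E\psi'(Y)=1-\sigma^2\gamma_*$. Equations (8) and (22) give

$$h\approx\gamma_*y^t-\gamma_*(1-\sigma^2\gamma_*)(y^t-\hat m).$$

Since $\sigma^2\gamma_*<1$, the distance $\|\tanh h-\hat m\|_K$ tends to a positive constant. This contradicts $m\approx\hat m$.

For the PDA, $\hat m$ is Lipschitz for fixed $t$. Lemma 1 and the Lipschitz dependence of $(\gamma_k)$ on $v$ give $(\gamma_k)\approx g\mathbf 1$, where $g$ solves (13) with $\mathsf v=\operatorname{sech}^2(\gamma_*Y)$. Take $\psi(y)=\eta_g(\gamma_*y)$. Expression (9) is a bounded, uniformly continuous function of $(m_k,\gamma_k)$, so $x\approx\psi(y^t)$. By (8) and (22),

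$$h\approx\nu\,y^{t+1}+\phi(y^t)$$

for a fixed Lipschitz function $\phi$. The variance (23) is now positive, because $\eta_g$ exceeds one on a half-line. The limiting statistic thus contains Gaussian noise independent of $Y$. Again $\|\tanh h-\hat m\|_K$ tends to a positive constant, a contradiction.

All estimates are uniform over the solutions considered, and the positive constants do not depend on $t$. They therefore exclude such solutions w.h.p. for a sufficiently small fixed $\delta$. The last claim follows from the orthogonality principle. ∎

## 7 Convergence at Light Load and High SNR

**Theorem 3.** *The following statements hold for both detectors.*

*(a) Light load. For each $\sigma$ there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$, there is w.h.p. exactly one solution. It is stable, and (7) with $\omega=0$ converges to it geometrically from every starting point.*

*(b) High SNR. There is $\sigma_0>0$ such that, for $\alpha\le1$ and $\sigma\le\sigma_0$, there is w.h.p. exactly one solution with*

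$$\sum_k(1-d_k\tanh h_k)\le\epsilon K,\qquad \epsilon=\exp(-\sigma^{-1/2}).$$

*It is stable, and (7) with $\omega=0$ converges to it geometrically from the soft decisions of the linear MMSE detector.*

The linear MMSE detector is the first PDA stage from $m^0=0$. Part (b) thus covers the usual start for the PDA.

In this section $\alpha\le1$, and $O(\cdot)$ hides a factor of at most $c(1+\nu)^c$, with $c$ an absolute constant.

**Lemma 3.** *Let $m,m^\circ\in[-1,1]^K$ with $|x_k^\circ|\le2$ for all $k$, and put*

$$\theta_k=|m_k-m_k^\circ|+|v_k-v_k^\circ|(1+|f_k^\circ|).$$

*Then $\|\mathcal F-\mathcal F^\circ\|\le O(1)\|\theta\|$. Suppose in addition that a set $B$ of users and a number $\rho\le1$ satisfy*

$$\|R_{BB}-I\|\le\rho,\qquad \alpha^2|B|\le\rho^2K,\qquad v_k,v_k^\circ\le\rho^2\ \ (k\notin B).$$

*Then*

$$\|(\mathcal F-\mathcal F^\circ)_B\|\le O(1)\big(\rho\|\theta\|+\|\theta_{B^c}\|\big).$$

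*Proof.* For the PDA, use (12). The norm of an entrywise product of matrices is at most the product of their norms, which gives the first bound.

Setting $v_k=0$ outside $B$ changes $M$ by $O(\rho^2)$ and turns $M_{BB}$ into $G_{BB}(I+V_{BB}G_{BB})^{-1}$. Replacing $G_{BB}$ by $\nu I$ changes this matrix by $O(\rho)$ and makes it diagonal. The off-diagonal part of $M_{BB}$ therefore has norm $O(\rho)$. Splitting the sums in (12) between $B$ and $B^c$ gives the second bound.

For the simplified PDA,

$$T(\mathcal F-\mathcal F^\circ)=-(R-\operatorname{diag}R)(m-m^\circ)-(T-T^\circ)\mathcal F^\circ .$$

Both bounds follow from $\|\mathcal F^\circ\|=O(\sqrt K)$ and $N|T-T^\circ|\le\sqrt{|B|}\,\|\theta\|+\sqrt K\|\theta_{B^c}\|$. ∎

*Proof of Theorem 3.* In case (a), let $\mathcal D=[-1,1]^K$ and $\rho=4\sqrt\alpha$, and let $B(m)$ contain all users. The conditions of Lemma 3 hold w.h.p.

In case (b), let $\rho=\epsilon^{1/5}$ and

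$$\mathcal D=\Big\{m\in[-1,1]^K:\sum_k(1-m_k)\le\epsilon K\Big\},\qquad B(m)=\{k:1-m_k>\sqrt\epsilon\}.$$

For $m\in\mathcal D$ we have $|B(m)|\le\sqrt\epsilon K$, and $v_k\le2\sqrt\epsilon\le\rho^2$ outside $B(m)$. The Gaussian singular value bound and a union bound show that, w.h.p., every set $B$ of size at most $3\sqrt\epsilon K$ satisfies

$$\|R_{BB}-I\|\le c\big(\sqrt\epsilon\log(1/\epsilon)\big)^{1/2}\le\rho .$$

*Invariance in case (b).* Take $m\in\mathcal D$ and $m^\circ=\mathbf 1$. Then $f^\circ=\nu S^Tn$ and $\mathcal F_k^\circ=\nu R_{kk}+f_k^\circ$. Given $n$, the $f_k^\circ$ are independent centered Gaussians with variance tending to $\nu$. For large $\nu$, w.h.p.,

$$\sum_{k:\,|f_k^\circ|>\nu/4}\big(1+|f_k^\circ|^2\big)\le Ke^{-\nu/40}.$$

Since $\theta_k\le(1-m_k)(3+2|f_k^\circ|)$, it follows that $\|\theta\|^2\le O(\epsilon)K$ and $\|\theta_{B(m)^c}\|^2\le O(\epsilon^{3/2})K$.

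Let $B'$ be the set where $|\mathcal F_k-\mathcal F_k^\circ|>\nu/4$. The first bound of Lemma 3 gives $|B'|\le O(\epsilon)K\le\sqrt\epsilon K$. The second bound, with $B=B(m)\cup B'$, improves this to

$$|B'|\le O(\rho^2\epsilon+\epsilon^{3/2})K\le\epsilon K/10 .$$

Every user outside $B'$ with $|f_k^\circ|\le\nu/4$ has $\mathcal F_k\ge\nu/4$. For small $\sigma$, therefore, $\sum_k(1-\tanh\mathcal F_k)\le\epsilon K/2$.

In both cases $\tanh\mathcal F$ maps the compact convex set $\mathcal D$ into its interior. Brouwer's theorem gives a solution $h^\circ$. From now on $m^\circ=\tanh h^\circ$.

*Contraction.* By (8), $|f_k^\circ|\le O(1)(1+|h_k^\circ|)$. Let $m=\tanh h$, and let $\bar s_k$ be the maximum of $\operatorname{sech}$ between $h_k$ and $h_k^\circ$. Then

$$\theta_k\le O(1)\,\bar s_k\,|h_k-h_k^\circ|. \tag{24}$$

Only the term $|v_k-v_k^\circ||h_k^\circ|$ needs comment. If $|h_k-h_k^\circ|\ge|h_k^\circ|/2$, use $|v_k-v_k^\circ|\le\bar s_k^2$. Otherwise use the mean value theorem and $|s|\operatorname{sech}s\le1$.

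Let $m\in\mathcal D$, $h'=\mathcal F(m)$ and $h''=\mathcal F(\tanh h')$. Take $B=B(m)\cup B(m^\circ)\cup B(\tanh h')$. Outside $B$ we have $\bar s_k\le\rho$, so Lemma 3 and (24) give

$$\|h'-h^\circ\|\le O(1)\big(\|(h-h^\circ)_B\|+\rho\|h-h^\circ\|\big),\qquad \|(h'-h^\circ)_B\|\le O(\rho)\|h-h^\circ\|. \tag{25}$$

The first inequality also holds with $(h,h')$ replaced by $(h',h'')$. Hence $\|h''-h^\circ\|\le O(\rho)\|h-h^\circ\|$. The factor is below $1/2$ for small $\alpha$ in case (a), and for small $\sigma$ in case (b). This proves geometric convergence and uniqueness in $\mathcal D$.

*Stability.* The second inequality of (25) gives $\|(h-h^\circ)_B\|\le\|h-h'\|+O(\rho)\|h-h^\circ\|$. Inserting this in the first yields (14), with $L=O(1)$, for all $h$ with $\tanh h\in\mathcal D$. Thus $\|(I-J)^{-1}\|\le L$. The set $\mathcal D$ does not depend on $\xi$. We may therefore take $h$ in (14) to be the solution for another value of $\xi$, and (10) shows that $h^\circ$ is Lipschitz.

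*The start in case (b).* The linear MMSE statistic has limiting law $\mathcal N(\gamma_L,\gamma_L)$, where $1/\gamma_L=\sigma^2+\alpha/(1+\gamma_L)$ [20], [21]. Its empirical law concentrates by (10). For $\alpha\le1$ we have $\gamma_L\ge1/\sigma-1$. By (1), the average of $1-\tanh h_k$ tends to at most $e^{-\gamma_L/2}<\epsilon$. The start is thus w.h.p. in $\mathcal D$. ∎

## 8 Performance Loss

Let $H_0=\nu+\sqrt\nu Z$, $m_0=\tanh H_0$, $v_0=1-m_0^2$ and $\bar v=\mathsf Ev_0$. Define

$$D_1=\mathsf E\frac{v_0^2(H_0-\nu m_0)^2}{(1+\nu v_0)^2},\qquad D_2=\nu^2\bar v^2\,\mathsf E\big[v_0^2(H_0-\nu m_0)^2\big].$$

**Theorem 4.** *Let $\alpha\to0$ with $\sigma$ fixed, or let $\sigma\to0$ with $\alpha\le1$ fixed. In either case, eventually the BER of the solution in Theorem 3 has a large system limit $P_b$, and*

$$P_b-P_*\sim\frac{\nu^{3/2}e^{-\nu/2}}{2\sqrt{2\pi}}\times\begin{cases}\alpha D_1&\text{(PDA)},\\ \alpha^3D_2&\text{(simplified PDA)}.\end{cases} \tag{26}$$

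*As $\sigma\to0$, this becomes*

$$P_b-P_*\sim\frac\alpha8\,\nu^{3/2}e^{-\nu}\quad\text{(PDA)},\qquad P_b-P_*\sim\frac{\pi\alpha^3}{64}\,\nu^4e^{-2\nu}\quad\text{(simplified PDA)}. \tag{27}$$

*Proof.* Write $\varepsilon$ for any quantity that is $O(\alpha)$ in the first limit and smaller than every power of $\sigma$ in the second. Consider any limit point given by Theorem 1.

The parameters $\tau^2,T$ are within $\varepsilon$ of $\sigma^2$, and $b,g$ are within $\varepsilon$ of $\nu$. At light load this follows from $|X|\le2$. At high SNR it follows from

$$\mathsf E(1-\tanh H)\le\epsilon,\qquad |X-\tanh H|\le c(1+\nu)\operatorname{sech}H,\qquad |\mathsf E[ZX]|^2\le\mathsf E(1-X)^2 .$$

Let $\tilde H=Y/\tau^2$. For all parameters in such a neighborhood, (15) determines $H$ and gives

$$|H-H_0|+|\tilde H-H_0|\le\varepsilon(1+|H_0|). \tag{28}$$

The derivatives of $\tanh h$, $\operatorname{sech}^2h$ and $\eta_g(h)$, in $h$ or $g$, are at most $c(1+\nu)^c(1+|h|)e^{-2|h|}$. By (1),

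$$\mathsf E\,e^{-3|H_0|/2}\le c\,\bar v. \tag{29}$$

Consequently, replacing $H$ or $\tilde H$ by $H_0$, and $g$ by $\nu$, changes each expectation below by at most $\varepsilon\bar v$.

Write (13) as $g=\nu-\alpha\nu\mathsf E[g\mathsf v/(1+g\mathsf v)]$. The three scalar equations are then a fixed-point system for $(\tau^2,b,g)$ or $(\tau^2,b,T)$. By the same derivative bounds and (29), the Jacobian of this system is of size $\varepsilon$ on the neighborhood. It has at most one solution there, so the large system limit exists.

For the PDA, $\eta_\nu(H_0)-m_0=v_0(H_0-\nu m_0)/(1+\nu v_0)$. Therefore

$$\Lambda=D_1+\varepsilon\bar v .$$

For the simplified PDA, (16) and Gaussian integration by parts give

$$T=\sigma^2+\alpha\bar v(1+\varepsilon),\qquad \tau^2=\sigma^2+\alpha\bar v(1+\varepsilon),\qquad 1-\sigma^2b=\alpha\nu\bar v(1+\varepsilon).$$

Equation (15) reads $TH=\sigma^2bY+(1-\sigma^2b)X$. Hence

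$$H-\tilde H=-\alpha\nu\bar v\big[H_0-\nu m_0+\varepsilon(1+|H_0|)\big].$$

The mean value theorem, with (28) and (29), now gives

$$\Lambda=\alpha^2\nu^2\bar v^2\big(\mathsf E[v_0^2(H_0-\nu m_0)^2]+\varepsilon\bar v\big).$$

As $\nu\to\infty$, (1) and dominated convergence give

$$\bar v\sim\sqrt{\frac{\pi}{2\nu}}\,e^{-\nu/2},\qquad \mathsf E[v_0^2(H_0-\nu m_0)^2]\sim\frac{\nu^2\bar v}8,\qquad D_1\sim\sqrt{\frac\pi8}\,e^{-\nu/2}. \tag{30}$$

The first two use $\int\operatorname{sech}=\pi$ and $\int\operatorname{sech}^3\tanh^2=\pi/8$. For the third, substitute $\sinh h=\sqrt\nu\,s$ and use $\int(1+s^2)^{-2}ds=\pi/2$.

In both limits, therefore, $\Lambda\sim D_1$ for the PDA and $\Lambda\sim\alpha^2D_2$ for the simplified PDA. Subtract (2) from (17). The slope in (3) tends to zero, so $\tau^2-\tau_*^2\sim\alpha\Lambda$. Differentiating $\mathsf Q(1/\tau)$ with respect to $\tau^2$ gives (26), and (30) gives (27). ∎

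By (27), $P_b/P_*\to1$ as $\sigma\to0$ for the solutions of Theorem 3. The high-SNR prediction of [1] is thus correct in this limiting sense, although equality fails at every fixed SNR. The same calculation gives $P_*-\mathsf Q(\sqrt\nu)\sim\alpha\nu e^{-\nu}/4$. The loss of the full PDA is therefore asymptotically $\sqrt\nu/2$ times the entire gap between optimal and single-user performance.

At low SNR the PDA can even be worse than its own first stage. As $\alpha\to0$, its effective noise variance is $\sigma^2+\alpha(\bar v+D_1)+o(\alpha)$. That of the linear MMSE detector is $\sigma^2+\alpha/(1+\nu)+o(\alpha)$. As $\nu\to0$, we have $\bar v=1-\nu+O(\nu^2)$ and $D_1=\nu+O(\nu^2)$, so $\bar v+D_1>1/(1+\nu)$. For every sufficiently low SNR, and then sufficiently light load, iterating the PDA to convergence increases the BER.

## 9 Conclusions

In this paper, the large system statistics of stable solutions of the PDA and simplified PDA detectors have been derived for Gaussian spreading. Whenever Tanaka's equation has a unique solution, their BER is strictly suboptimal, and no solution of either detector approaches the NMMSE estimate. The simplified PDA loses through self-interference. The full PDA has a further loss: it uses the received signal both in the soft decisions and in the filter, and so cancels the symbol (9) instead of the posterior mean. At light load, and at high SNR for loads up to one, this second loss is the larger.

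Existence of a stable solution has been proved only in those two regimes. Elsewhere the BER statement of Theorem 1 is conditional on stability, while Theorem 2 is not. Binary chips, convergence of the serial schedule, and convergence of the simplified PDA from $m^0=0$ near unit load are not covered.
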